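# A Short Regret Proof for Neural Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Wang (2022a) bound the number of document pairs mis-ordered by their online neural ranker by $O(\tilde d\log^2T)$, where $\tilde d$ is an effective dimension. We give a short proof of a stronger statement, for the same algorithm and under the assumptions their proof uses: with probability $1-\delta$, every list served after round $O(\log(1/\delta))$ is perfectly sorted. One of those assumptions, a diversity condition on the features, appears only in their appendix. We show that it cannot be dropped, and we prove an $O(\tilde d^2\log^2T)$ bound that does not need it.

## 1 Introduction

In online learning to rank (OL2R), a ranker is trained on clicks collected from the lists it serves. The olRankNet algorithm of Jia and Wang (2022a) does this with a wide neural network. It keeps the pairwise orders of which it is confident and shuffles the rest. Their main theorem states that, with probability at least $1-\delta_1$, the regret over $T$ rounds is at most

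$$t'V^2+(T-t')\delta_2V^2+\Big(C_1^r\log(1/\delta_1)\,\tilde d\log(1+TV/\lambda)+C_2^r\Big)\frac{1-\delta_2}{\Delta^2p^*}. \tag{1}$$

Here $\delta_1,\delta_2\in(0,1/2)$ and $t'=O(\log(1/\delta_1)+\log(1/\delta_2))$. The list length is at most $V$, the regularization coefficient is $\lambda$, the smallest preference gap is $\Delta$, and $p^*$ is the least probability that a whole list is examined.

The original proof fills five appendices. It estimates the probability that a pair is uncertain after round $t'$, passes from observed to unobserved pairs, and sums the estimates by means of the effective dimension. It also needs an auxiliary gradient sequence and three supporting lemmas to control training.

In this work, we remove all of these steps. Training is a contraction with a small additive error, so one induction controls it. After round $t'$, the estimation error and the confidence width together are smaller than the gap, so there is nothing left to sum. The regret is therefore bounded by the first term of (1) alone (Theorem 1).

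Like the original, this proof uses a diversity condition, and the constant in $t'$ depends on it. Without the condition, (1) is false for constants that depend only on the remaining fixed parameters (Proposition 1). Theorem 2 gives a bound for that case. These two results are not needed for Theorem 1.

## 2 Related Work

**Online learning to rank.** The analysis of olRankNet extends that of the linear ranker PairRank (Jia et al., 2021). Jia and Wang (2022b) follow the same outline for a perturbation-based variant, and display the dependence of $t'$ on the gap and on the diversity constant. Our proof of Theorem 2 exchanges two neighbouring documents. Related exchanges appear in TopRank (Lattimore et al., 2018) and BubbleRank (Li et al., 2019).

**Linear and generalized linear bandits.** That diversity and a gap together give bounded regret is known for linear bandits (Hao et al., 2020; Wu et al., 2020; Papini et al., 2021). Theorem 1 applies this principle to ranking. Our estimation bound follows Filippi et al. (2010), with a curvature factor of the kind used by Faury et al. (2020). Localizing the estimator by a large minimum eigenvalue follows Li et al. (2017). The determinant count in Theorem 2 is standard (Abbasi-Yadkori et al., 2011).

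**Theoretical analysis of neural networks.** We use the same estimates for a network near initialization as Jia and Wang do. They come from Allen-Zhu et al. (2019), Arora et al. (2019) and Cao and Gu (2019), as collected by Zhou et al. (2020), and involve no training or feedback. Our treatment of training is the classical analysis of gradient descent with inexact gradients (Polyak, 1987). Deb et al. (2023) show that effective-dimension bounds for neural bandits can be linear in $T$. In Proposition 1 the bound is sublinear and the actual regret is linear.

## 3 Method

This section recalls the algorithm and reduces it to logistic regression. We write $\delta=\delta_1$ throughout.

### 3.1 Problem Setting

At round $t\le T$ the ranker receives between $2$ and $V$ candidate documents, given as vectors in $\mathbb R^d$, and serves a list $\tau_t$. The ideal list $\tau_t^*$ sorts them by an unknown score $h$. Let $K(\tau_t,\tau_t^*)$ be the number of mis-ordered pairs. The regret is $\sum_tK(\tau_t,\tau_t^*)$, and $R_T$ is its expectation.

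A *candidate pair* $e=(i,j)$ is an ordered pair of distinct candidates of one round. Put $h_e=h(x_i)-h(x_j)$ and $\sigma(a)=1/(1+\exp(-a))$. The gap $\Delta>0$ satisfies $|\sigma(h_e)-1/2|\ge\Delta$ for every candidate pair.

The ranker fixes a set $D$ of disjoint pairs of positions. The *training pairs* $\Omega_t$ are the pairs at those positions that were examined and received exactly one click. The label $y_e$ is $1$ if the upper document $i$ was clicked, and $0$ otherwise. We write $\Omega_{<t}$ for the training pairs of all earlier rounds.

**Assumption 1 (Noise).** Enumerate the training pairs by round and position. Given the initialization, the earlier pairs and labels, and the pair $e$ itself, the noise $\xi_e=y_e-\sigma(h_e)$ satisfies $\mathbb E\exp(a\xi_e)\le\exp(a^2\nu^2/2)$ for all real $a$.

### 3.2 Online Neural Ranking Model Learning

**Neural ranking model.** The score $f(x;\theta)=\sqrt m\,W_L\phi(W_{L-1}\cdots\phi(W_1x))$ is a ReLU network of width $m$ and depth $L\ge2$, with gradient $g(x;\theta)\in\mathbb R^p$. In the initialization $\theta_0$, each hidden layer is $\mathrm{diag}(W,W)$ with independent $N(0,4/m)$ entries in $W$. The last layer is $(v^\top,-v^\top)$ with independent $N(0,2/m)$ entries in $v$. Put

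$$f_e(\theta)=f(x_i;\theta)-f(x_j;\theta),\qquad z_e(\theta)=\frac{g(x_i;\theta)-g(x_j;\theta)}{\sqrt m},\qquad z_e=z_e(\theta_0).$$

Let $\ell(a,y)=-y\log\sigma(a)-(1-y)\log(1-\sigma(a))$. The model $\theta_{t-1}$ used at round $t$ is the result of $J$ gradient steps of size $\eta$, started at $\theta_0$, on

$$\sum_{e\in\Omega_{<t}}\ell(f_e(\theta),y_e)+\frac{m\lambda}2\|\theta-\theta_0\|^2.$$

**Result ranking strategy.** For positive constants $\bar C_1,\bar C_2$, define

$$A_t=\lambda I+\sum_{s<t}\sum_{e\in\Omega_s}z_e(\theta_s)z_e(\theta_s)^\top,\qquad \alpha_t=\bar C_1\Big(\nu\sqrt{\log\det(A_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\bar C_2\Big),$$

$$CB_e^t=\alpha_t\|z_e(\theta_{t-1})\|_{A_t^{-1}}+\epsilon,$$

where $\|z\|_A^2=z^\top Az$. Jia and Wang take a particular $\epsilon=\epsilon(m)$ and require it to be below $\Delta/2$. We allow any $\epsilon\in[0,\Delta/2]$.

The order $e$ is *certain* if $\sigma(f_e(\theta_{t-1}))-CB_e^t>1/2$. The list is a topological sort of the certain orders. Each step chooses uniformly among the documents with no unplaced predecessor.

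**Reduction to a linear model.** The neural tangent kernel $k(s)$ of two unit vectors with inner product $s$ (Jacot et al., 2018) is defined as follows. Start from $\Sigma^{(1)}=\tilde H^{(1)}=s$. With $u,v$ standard normal of correlation $\Sigma^{(l)}$, set

$$\Sigma^{(l+1)}=2\,\mathbb E[\phi(u)\phi(v)],\qquad \tilde H^{(l+1)}=2\tilde H^{(l)}\,\mathbb P(u>0,v>0)+\Sigma^{(l+1)}.$$

Then $k(s)=(\tilde H^{(L)}+\Sigma^{(L)})/2$.

**Assumption 2 (Kernel).** All candidates lie in a set $\mathcal X$ of $n$ unit vectors, independent of $\theta_0$, each with its two halves equal. The kernel matrix $H$ of $\mathcal X$ satisfies $H\succeq\lambda_0I$ with $\lambda_0>0$. The vector $\mathbf h=(h(x))_{x\in\mathcal X}$ satisfies $2\mathbf h^\top H^{-1}\mathbf h\le S^2$.

If $\mathcal X$ is random and this assumption can fail, the probability of that failure is added to $\delta$ in Theorem 1.

Let $G=2C_0\sqrt L$, where $C_0\ge1$ is the absolute constant of Lemma 4, and let $\Lambda=1+TVG^2/\lambda$. For a large absolute constant $C'$, we always take

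$$\begin{gathered}m\ge C'\max\Big\{\frac{n^4L^6}{\lambda_0^4}\log\frac{nL}\delta,\ \ \log^{3/2}\frac{nL}\delta,\ \ \frac{(1+S)^6\Lambda^{10}L^{21}\log^6m}{\Delta^6}\Big\},\\ \eta\le\frac1{m\lambda\Lambda},\qquad J\ge\frac{\log(8G\sqrt\Lambda/\Delta)}{\eta m\lambda}.\end{gathered} \tag{2}$$

**Remark 1.** For fixed $V,L,\lambda,S,\Delta$, these conditions ask no more than the original ones, up to constants. The first two width terms and the step size already occur there, and the requirement $\epsilon(m)<\Delta/2$ forces $m\gtrsim T^{13}$. At the largest step size, $J=\tilde O(TL/\lambda)$ suffices in both analyses.

Let $\hat w_t$ minimize $F_t(w)=\sum_{e\in\Omega_{<t}}\ell(\langle z_e,w\rangle,y_e)+\frac\lambda2\|w\|^2$, and put

$$\bar A_t=\lambda I+\sum_{e\in\Omega_{<t}}z_ez_e^\top,\qquad\gamma_t=\log\det(\bar A_t/\lambda).$$

**Lemma 1 (Linearization).** *Under Assumption 2, with probability at least $1-\delta/4$ there is a vector $w^*$ with $\|w^*\|\le S$ such that, for every click history, round $t$ and candidate pair $e$:*

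*(i) $h_e=\langle z_e,w^*\rangle$ and $\|z_e\|\le G$;*

*(ii) $|f_e(\theta_{t-1})-\langle z_e,\hat w_t\rangle|\le\Delta$;*

*(iii) $|\log\det(A_t/\lambda)-\gamma_t|\le1$ and $\frac12\|z_e\|_{\bar A_t^{-1}}\le\|z_e(\theta_{t-1})\|_{A_t^{-1}}\le2\|z_e\|_{\bar A_t^{-1}}$.*

To measure the error of the linear model, let $c_\mu=\sigma'(1+GS)$ and

$$\beta_t=\nu\sqrt{\gamma_t+2\log(4/\delta)}+\sqrt\lambda S,\qquad B_t=\max_{e\in\Omega_{<t}}|\langle z_e,\hat w_t-w^*\rangle|,$$

where an empty maximum is $0$.

**Lemma 2 (Estimation error).** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$ the conclusions of Lemma 1 hold and, for every round $t$ and candidate pair $e$,*

$$|\langle z_e,\hat w_t-w^*\rangle|\le(1+B_t)\,\frac{\beta_t}{c_\mu}\,\|z_e\|_{\bar A_t^{-1}}.$$

Both lemmas are proved in Appendix B.

## 4 Regret Analysis

In their Appendix C.1, Jia and Wang treat the features $z_e$ of the training pairs as independent draws from one distribution with an invertible second moment matrix $\Sigma$. They also use the bound $\|z_e\|\le G$ and count at least $t$ training pairs in $t$ rounds. We use the following form of this condition. Let $Y_t=\sum_{e\in\Omega_t}z_ez_e^\top$.

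**Assumption 3 (Diversity).** There is a $\kappa>0$ with the following property. For every $\theta_0$ outside a set of probability $\delta/4$, there is an orthogonal projection $P$ such that, almost surely, all candidate pairs satisfy $Pz_e=z_e$ and $\|z_e\|\le G$, and

$$\mathbb E[\,Y_t\mid\theta_0,\text{ rounds before }t\,]\succeq\kappa P\quad\text{for every }t.$$

**Remark 2.** The original setting is the case $P=I$, $\kappa=\lambda_{\min}(\Sigma)$. If its $t$ pairs are spread unevenly over the $t$ rounds, let $Y_t$ be the outer product for the $t$-th pair instead. The proof of Lemma 3 then gives the same conclusions.

Taking traces shows that $P=I$ forces $\kappa\le VG^2/p$, which makes either burn-in longer than $T$ at the prescribed width. A projection allows $\kappa$ to be independent of the width. For example, draw queries uniformly from $N$ disjoint two-document queries, each yielding a training pair with probability at least $q$. Then Lemma 4 gives $\kappa=q\lambda_0/N$.

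**Lemma 3 (Shrinking widths).** *Let $M=VG^2$. Under Assumption 3 there is $t_0=O(\log(1/\delta))$, with a constant depending only on $M/\kappa$, such that with probability at least $1-\delta/2$, for all $t\ge t_0$ and all candidate pairs $e$,*

$$\|z_e\|_{\bar A_{t+1}^{-1}}^2\le\frac{2G^2}{\kappa t},\qquad\gamma_{t+1}\le\frac M\kappa\log\Big(1+\frac{tM}\lambda\Big).$$

This is one application of the matrix Azuma inequality (Appendix C.1). We can now prove the main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is a constant $C$, depending only on $V,L,\lambda,S,\nu,\kappa,\bar C_1,\bar C_2$, such that with probability at least $1-\delta$,*

$$\tau_t=\tau_t^*\quad\text{for all }t>t':=\Big\lceil\frac C{\Delta^2}\log\frac1{\Delta\delta}\Big\rceil.$$

*On this event the regret is at most $\min\{t',T\}V^2$. Hence (1) holds for every $\delta_2\in(0,1/2)$ and all $C_1^r,C_2^r\ge0$. For $\delta=1/T$ we get $R_T=O(\log T)$, and in particular $R_T=O(\tilde d\log^2T)$.*

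Here $\tilde d$ is defined by $\Gamma:=\log\det(I+H_T/\lambda)=\tilde d\log(1+TV/\lambda)$, where $H_T$ is the kernel matrix of the candidates of all rounds, with repetitions. The appendix of Jia and Wang uses a matrix that contains $H_T$ as a principal submatrix, which can only increase the log-determinant.

**Proof.** Work on the events of Lemmas 2 and 3, and let $t>t_0+1$. Lemma 1(iii) and Lemma 3 give $\alpha_t^2+\beta_t^2=O(\log(t/\delta))$. So, if $C$ is large enough and $t>t'$, every candidate pair of every round satisfies

$$\Big(\alpha_t+\frac{\beta_t}{c_\mu}\Big)\|z_e\|_{\bar A_t^{-1}}=O\Big(\sqrt{\log(t/\delta)/t}\Big)\le\frac\Delta{16}.$$

Lemma 2 now gives $|\langle z_e,\hat w_t-w^*\rangle|\le(1+B_t)\Delta/16$. Maximizing over training pairs yields $B_t\le(1+B_t)/2$, so $B_t\le1$. By Lemma 1,

$$|f_e(\theta_{t-1})-h_e|\le\Delta+\frac\Delta8,\qquad CB_e^t\le\frac\Delta8+\frac\Delta2.$$

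The function $\sigma$ is $\frac14$-Lipschitz, so $h_e>0$ implies

$$\sigma(f_e(\theta_{t-1}))-\frac12\ge\Delta-\frac{9\Delta}{32}>\frac{5\Delta}8\ge CB_e^t.$$

Thus every correct order is certain and its reverse is not. The only topological sort is $\tau_t^*$.

A round costs at most $V^2$. This gives the regret bound, and also $R_T\le(t'+\delta T)V^2$. Finally, $k(1)\ge1$ implies $\Gamma\ge\log(1+T/\lambda)$, so $\log T=O(\tilde d\log^2T)$. ∎

The next result shows that Assumption 3 cannot be omitted.

**Proposition 1.** *Fix $\lambda,\bar C_1,\bar C_2>0$, $\nu\ge1/2$ and $L=V=2$. For every large even $T$ there is an instance, in input dimension $4T+4$, that satisfies Assumptions 1 and 2 with*

$$S=1,\qquad\Delta=\sigma(1)-\tfrac12,\qquad p^*=1,\qquad\Gamma=O(\sqrt T),$$

*and on which $R_T\ge T/10$ for every $\delta\in(0,1/2)$.*

With $\delta_1=\delta_2=1/T$ and constants depending only on the fixed parameters, (1) would give $O(\sqrt T\log T)$ here. The obstruction is that $\alpha_t^2$ itself grows like $\Gamma$. Allowing a term of order $\Gamma^2$ gives a bound without diversity.

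**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the queries are fixed in advance, and $D=\{(1,2),(3,4),\dots\}$. Suppose also that:*

*(a) given the past and the served list, each pair at positions in $D$ enters $\Omega_t$ with probability at least $qp^*>0$;*

*(b) with probability at least $1-\delta/2$, we have $|f_e(\theta_{t-1})|\le B$ for all $t\le T$ and $e\in\Omega_{<t}$.*

*If $\bar C_1\ge(2+B+GS)/c_\mu$ and $\bar C_2\ge S$, then*

$$R_T\le\delta TV^2+\frac{CV^4}{qp^*\Delta^2}\big(\Gamma\log(1/\delta)+\Gamma^2\big),$$

*where $C$ depends only on $\lambda,\nu,\bar C_1,\bar C_2$. For $\delta=1/T$ and fixed constants, this is $O(\tilde d^2\log^2T)$.*

**Proof sketch.** A wrong list contains two neighbours in the wrong order, and their confidence width must be large. Either this list, or the list with those two exchanged, has a pair of large width at positions in $D$. Observing such a pair increases $\gamma_t$, which never exceeds $6\Gamma$. Appendix C contains the full proofs of Proposition 1 and Theorem 2.

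**Remark 3.** Conditions (a) and (b) spell out two conventions of the original analysis. The factor $q$ accounts for the chance that two examined documents receive different clicks, which is implicitly $1$ there. Condition (b) corresponds to its positive lower bound on $\sigma'$ at the fitted scores. Theorem 1 needs neither condition.

## 5 Conclusion

Under the assumptions of its original analysis, olRankNet makes no mistakes after its burn-in, and the bound (1) follows at once. The proof consists of one induction for training, one inequality for estimation, and a comparison with the gap. Without diversity, the algorithm's confidence radius can cause regret of order $\Gamma^2$.

## Appendix A. Notation

| Notation | Description |
|---|---|
| $z_e(\theta)$, $z_e$ | scaled gradient difference of the pair $e$, at $\theta$ and at $\theta_0$ |
| $\Phi$ | matrix with columns $g(x;\theta_0)/\sqrt m$, for $x\in\mathcal X$ |
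| $w^*$, $\hat w_t$ | true and fitted parameters of the linear model |
| $A_t$, $\bar A_t$ | design matrices of the algorithm and of the linear model |
| $\gamma_t$, $\Gamma$ | $\log\det(\bar A_t/\lambda)$ and $\tilde d\log(1+TV/\lambda)$ |
| $G$, $\Lambda$, $M$ | $2C_0\sqrt L$, $1+TVG^2/\lambda$ and $VG^2$ |

## Appendix B. Proofs of lemmas in Section 3

We quote two published results.

**Lemma 4** (Zhou et al., 2020, Lemmas B.1 and B.4–B.6). *There is an absolute constant $C_0\ge1$ with the following property. Suppose Assumption 2 holds and*

$$m\ge C_0\frac{n^4L^6}{\lambda_0^4}\log\frac{nL}\delta,\qquad C_0\Big(\frac{\log(nL/\delta)}{mL}\Big)^{3/2}\le r\le\frac1{C_0L^6\log^3m}.$$

*Then, with probability at least $1-\delta/4$, we have $\frac12H\preceq\Phi^\top\Phi\preceq3H$ and, for all $x\in\mathcal X$ and $\|\theta-\theta_0\|\le r$,*

$$\|g(x;\theta)\|\le C_0\sqrt{mL},\qquad\|g(x;\theta)-g(x;\theta_0)\|\le C_0r^{1/3}L^{7/2}\sqrt{m\log m},$$

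$$|f(x;\theta)-f(x;\theta_0)-\langle g(x;\theta_0),\theta-\theta_0\rangle|\le C_0r^{4/3}L^3\sqrt{m\log m}.$$

**Lemma 5** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(z_j)$ be predictable vectors, and let $(\xi_j)$ be adapted and conditionally $\nu$-sub-Gaussian. Put $U_N=\lambda I+\sum_{j\le N}z_jz_j^\top$. With probability at least $1-\delta'$, for all $N$,*

$$\Big\|\sum_{j\le N}\xi_jz_j\Big\|_{U_N^{-1}}^2\le\nu^2\big(\log\det(U_N/\lambda)+2\log(1/\delta')\big).$$

### B.1 Proof of Lemma 1

Use the coordinate $w=\sqrt m(\theta-\theta_0)$, and set

$$\rho=4\sqrt\Lambda,\qquad\zeta=\frac\Delta{8(1+S)\Lambda^{3/2}},\qquad\text{so that}\quad\Lambda\rho\zeta\le\frac\Delta2.$$

Work on the event of Lemma 4 with $r=\rho/\sqrt m$, which (2) permits. The symmetry of $\theta_0$ and of the inputs gives $f(x;\theta_0)=0$. Hence, by (2), whenever $\|w\|\le\rho$,

$$\|z_e(\theta)\|\le G,\qquad\|z_e(\theta)-z_e\|\le\zeta,\qquad|f_e(\theta)-\langle z_e,w\rangle|\le\rho\zeta. \tag{3}$$

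**(i)** Take $w^*=\Phi(\Phi^\top\Phi)^{-1}\mathbf h$. Then $\Phi^\top w^*=\mathbf h$, and $\|w^*\|^2=\mathbf h^\top(\Phi^\top\Phi)^{-1}\mathbf h\le S^2$.

**(ii)** There are at most $TV$ training pairs, so $\lambda I\preceq\nabla^2F_t\preceq\lambda\Lambda I$. The map $w\mapsto w-\eta m\nabla F_t(w)$ is therefore $(1-\eta m\lambda)$-Lipschitz, and it fixes $\hat w_t$. Also $\frac\lambda2\|\hat w_t\|^2\le F_t(0)\le TV$, so $\|\hat w_t\|\le\sqrt{2\Lambda}$.

A training step of the network is the same map with $\nabla F_t(w)$ replaced by

$$\sum_{e\in\Omega_{<t}}\big(\sigma(f_e(\theta))-y_e\big)z_e(\theta)+\lambda w.$$

By (3), while $\|w\|\le\rho$ this replacement changes each summand by at most $\zeta+G\rho\zeta/4\le G\rho\zeta$. By induction, the iterates satisfy

$$\|w^{(j)}-\hat w_t\|\le(1-\eta m\lambda)^j\|\hat w_t\|+TVG\rho\zeta/\lambda.$$

Indeed, this bound gives $\|w^{(j)}\|\le2\sqrt{2\Lambda}+1\le\rho$. So the next step contracts the distance by the factor $1-\eta m\lambda$ and adds at most $\eta m\,TVG\rho\zeta$, which gives the bound for $j+1$. Taking $j=J$ and using (2) and (3),

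$$|f_e(\theta_{t-1})-\langle z_e,\hat w_t\rangle|\le\rho\zeta+G\|w^{(J)}-\hat w_t\|\le G\rho\exp(-\eta m\lambda J)+\Lambda\rho\zeta\le\Delta.$$

**(iii)** Every trained model lies in the ball where (3) holds. Thus $A_t-\bar A_t$ has trace norm at most $2TVG\zeta\le\lambda/2$. Both matrices dominate $\lambda I$, so $\frac12\bar A_t\preceq A_t\preceq\frac32\bar A_t$. The claim about determinants follows by applying $\log\det X-\log\det Y\le\operatorname{tr}(Y^{-1}(X-Y))$ in both directions.

The gap gives $\|z_e\|\ge|h_e|/S\ge4\Delta/S$, and we have $\bar A_t\preceq\lambda\Lambda I$. Therefore

$$\|z_e(\theta_{t-1})-z_e\|_{A_t^{-1}}\le\frac\zeta{\sqrt\lambda}\le\frac\Delta{S\sqrt{\lambda\Lambda}}\le\frac14\|z_e\|_{\bar A_t^{-1}}.$$

The ratio of the two norms in (iii) thus lies between $\sqrt{2/3}-\frac14>\frac12$ and $\sqrt2+\frac14<2$. ∎

### B.2 Proof of Lemma 2

Put $u=\hat w_t-w^*$. With sums over $\Omega_{<t}$, the equation $\nabla F_t(\hat w_t)=0$ reads

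$$\sum_e\big(\sigma(h_e+\langle z_e,u\rangle)-\sigma(h_e)\big)z_e+\lambda u=\sum_e\xi_ez_e-\lambda w^*. \tag{4}$$

Since $|h_e|\le GS$ and $\sigma$ is increasing, every real $a$ satisfies

$$a\big(\sigma(h_e+a)-\sigma(h_e)\big)\ge c_\mu|a|\min\{|a|,1\}\ge\frac{c_\mu a^2}{1+|a|}.$$

Take the inner product of (4) with $u$, and apply Lemma 5 with $\delta'=\delta/4$:

$$\frac{c_\mu}{1+B_t}\|u\|_{\bar A_t}^2\le\Big(\Big\|\sum_e\xi_ez_e\Big\|_{\bar A_t^{-1}}+\sqrt\lambda S\Big)\|u\|_{\bar A_t}\le\beta_t\|u\|_{\bar A_t}.$$

The lemma follows from $|\langle z_e,u\rangle|\le\|z_e\|_{\bar A_t^{-1}}\|u\|_{\bar A_t}$. ∎

## Appendix C. Proofs of lemmas and theorems in Section 4

We quote one more published result.

**Lemma 6** (Tropp, 2012, Theorem 7.1). *Let $X_1,\dots,X_t$ be symmetric $r\times r$ martingale differences with $\|X_s\|\le M$. Then, for $a\ge0$,*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_sX_s\Big)\ge a\Big)\le r\exp\Big(-\frac{a^2}{8tM^2}\Big).$$

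### C.1 Proof of Lemma 3

Condition on an initialization covered by Assumption 3, and let $r$ be the rank of $P$. Since $\operatorname{tr}Y_s\le M$, we have $r\le M/\kappa$. The matrix $\bar A_{t+1}-\lambda I$ has rank at most $r$ and norm at most $tM$, which gives the bound on $\gamma_{t+1}$.

Apply Lemma 6 on the range of $P$, with $X_s=\mathbb E[Y_s\mid\text{past}]-Y_s$ and $a=\kappa t/2$. It gives $\bar A_{t+1}\succeq\lambda I+\frac{\kappa t}2P$, except with probability $r\exp(-\kappa^2t/(32M^2))$. For a suitable $t_0=O(\log(1/\delta))$, these probabilities sum to at most $\delta/4$ over $t\ge t_0$. The bound on the widths follows from $Pz_e=z_e$ and $\|z_e\|\le G$. ∎

This completes everything used in Theorem 1.

### C.2 Proof of Proposition 1

For $L=2$ the kernel $k$ is continuous, with $k(0)=1/\pi$ and $k(1)=3/2$. Put $\lambda_0=3\lambda/(\bar C_1\nu\sqrt T)$. For large $T$, choose $s\in(0,1)$ with $k(1)-k(s)=\lambda_0$.

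Take orthonormal vectors $b^\pm,b_1^\pm,\dots,b_T^\pm$, each with equal halves. The candidates of round $t$ are

$$x_t^\pm=\sqrt s\,b^\pm+\sqrt{1-s}\,b_t^\pm,\qquad h(x_t^\pm)=\pm\tfrac12.$$

The user examines both and clicks each independently with probability $\sigma(h(x))$. The clicks differ with probability at least $1/2$. Given that they differ, $x_t^+$ is clicked with probability $\sigma(1)$. So Assumption 1 holds, by Hoeffding's lemma.

Let $\mathbf 1_\pm$ be the indicator vectors of the two signs. Then

$$H=\lambda_0I+(k(s)-k(0))\big(\mathbf 1_+\mathbf 1_+^\top+\mathbf 1_-\mathbf 1_-^\top\big)+k(0)\mathbf 1\mathbf 1^\top.$$

The vector $\mathbf h$ has squared norm $T/2$. It is an eigenvector with eigenvalue $\lambda_0+T(k(s)-k(0))\ge T$, so Assumption 2 holds with $S=1$. All but two eigenvalues equal $\lambda_0$, and the trace is $3T$. Hence

$$\Gamma\le2T\lambda_0/\lambda+2\log(1+3T/\lambda)=O(\sqrt T).$$

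Work on the event used in B.1, and let $z_t$ be the feature of the pair $(x_t^+,x_t^-)$. From $\Phi^\top\Phi\succeq\lambda_0I/2$ we get $\|\sum_tc_tz_t\|^2\ge\lambda_0\sum_tc_t^2$. So the component of $z_t$ orthogonal to the earlier features has squared norm at least $\lambda_0$, and

$$\|z_t\|_{\bar A_t^{-1}}^2\ge\lambda_0/\lambda.$$

Each training pair therefore increases $\gamma_t$ by at least $\log(1+\lambda_0/\lambda)\ge\lambda_0/(2\lambda)$.

With probability at least $1/2$, independently of $\theta_0$, the first $T/2$ rounds yield at least $T/4$ training pairs. Lemma 1(iii) and $2\log(1/\delta)>1$ then give, in every later round,

$$(CB_e^t)^2\ge\frac14\bar C_1^2\nu^2\gamma_t\|z_t\|_{\bar A_t^{-1}}^2\ge\frac{\bar C_1^2\nu^2T\lambda_0^2}{32\lambda^2}=\frac9{32}>\frac14.$$

Neither order is certain, so the list is wrong with probability $1/2$. Thus $R_T\ge\frac78\cdot\frac12\cdot\frac T2\cdot\frac12>T/10$. ∎

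### C.3 Proof of Theorem 2

**Few rounds observe a wide pair.** Work on the event used in B.1. Let $\Phi_T$ have a column $g(x;\theta_0)/\sqrt m$ for each candidate of each round, so that $\Phi_T^\top\Phi_T\preceq3H_T$. The training pairs of a round are disjoint, and $(u-v)(u-v)^\top\preceq2uu^\top+2vv^\top$. Hence $\bar A_{T+1}\preceq\lambda I+2\Phi_T\Phi_T^\top$, and

$$\gamma_{T+1}\le\log\det(I+6H_T/\lambda)\le6\Gamma.$$

It follows that

$$\alpha_t\le\alpha:=\bar C_1\big(\nu\sqrt{6\Gamma+1+2\log(1/\delta)}+\sqrt\lambda\,\bar C_2\big).$$

Call $e$ *wide* at round $t$ if $\|z_e\|_{\bar A_t^{-1}}\ge a:=\Delta/(20\alpha)$. If $\Omega_t$ contains a wide pair, then $\gamma_{t+1}-\gamma_t\ge\log(1+a^2)\ge a^2/(1+a^2)$. This happens in at most $6\Gamma(1+a^{-2})$ rounds.

**Confidence.** On the events of Lemma 2 and condition (b), Lemma 1 gives $1+B_t\le2+B+GS$. Lemma 1(iii), $\delta<1/2$ and $\bar C_2\ge S$ give $\beta_t\le2\alpha_t/\bar C_1$. So every candidate pair of round $t$ satisfies

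$$|\sigma(f_e(\theta_{t-1}))-\sigma(h_e)|\le\frac\Delta4+\frac{\alpha_t}2\|z_e\|_{\bar A_t^{-1}}\le\frac\Delta4+CB_e^t. \tag{5}$$

Let $E_t$ be the intersection of the event used in B.1 with (5). It is determined before $\tau_t$ is drawn, and $\mathbb P(E_t)\ge1-\delta$. On $E_t$, no incorrect order is certain. Moreover, a correct order $e$ that is not certain satisfies

$$\Delta\le CB_e^t+\frac\Delta4+\frac{\alpha_t}2\|z_e\|_{\bar A_t^{-1}}\le\frac{3\Delta}4+\frac{5\alpha}2\|z_e\|_{\bar A_t^{-1}},$$

and hence $\|z_e\|_{\bar A_t^{-1}}\ge2a$.

**Exchanging two neighbours.** Fix a history in $E_t$. Call a list *informative* if it has a wide pair at positions in $D$. Let $\tau$ be a wrong list that the algorithm can serve. It has neighbours $j,i$ at positions $b,b+1$ with $h(x_i)>h(x_j)$. Neither order between them is certain. Thus $\|z_{(i,j)}\|_{\bar A_t^{-1}}\ge2a$, and the list $\tau'$ obtained by exchanging them can also be served.

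- If $b$ is odd, then $\tau$ is informative.
- If $b$ is even, let $l$ be the document at position $b-1$. It is paired with $j$ in $\tau$ and with $i$ in $\tau'$. Since $z_{(i,j)}=z_{(l,j)}-z_{(l,i)}$, one of these two lists is informative.

The runs of the topological sort that produce $\tau$ and $\tau'$ have the same available documents at every step except step $b+1$. Therefore $\mathbb P(\tau)\le V\,\mathbb P(\tau')$. We have assigned an informative list to each wrong list, and each list is assigned at most $V$ times. Consequently,

$$\mathbb P(\tau_t\text{ is wrong})\le V^2\,\mathbb P(\tau_t\text{ is informative}).$$

By (a), an informative list puts a wide pair in $\Omega_t$ with probability at least $qp^*$. Averaging over histories and summing over rounds gives

$$\sum_t\mathbb P(E_t,\ \tau_t\ne\tau_t^*)\le\frac{V^2}{qp^*}\cdot6\Gamma\Big(1+\frac{400\alpha^2}{\Delta^2}\Big).$$

A wrong list costs at most $V^2$, and the rounds in which $E_t$ fails cost at most $\delta TV^2$ in expectation. Since $\alpha^2=O(\Gamma+\log(1/\delta))$, the theorem follows. ∎
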